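# Bouncy Hamiltonian dynamics and their piecewise deterministic limit: An exact total variation identity and sharp second-order convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouncy Hamiltonian dynamics link Hamiltonian Monte Carlo to samplers based on piecewise-deterministic Markov processes (PDMPs). Chin and Nishimura proved that, if the inertia is redrawn at intervals of length $h$, the dynamics approach a PDMP as $h\to0$, and their coupling fails with probability $O(h)$. We determine the total variation distance between the two path laws exactly, for every $h$ and every continuously differentiable target. It is the probability that some bounce of the PDMP fails to occur at the highest point of its refreshment interval. Under the assumptions of Chin and Nishimura, this improves the rate to $o(h)$, which is optimal. With one more derivative and nondegenerate critical points, the rate is $O(h^2)$ from every initial state. In stationarity, we give an explicit second-order bound, linear in the time horizon, and the exact leading constant. For log-concave targets in dimension $d$ whose potential has an $L$-Lipschitz gradient, the distance over time $T$ is $O\{(Ld)^{3/2}Th^2\}$. Gaussian targets attain this order, and we find their limiting distance at the critical scale $h\asymp d^{-3/4}$. The identity and a second-order bound also hold for the Hamiltonian zig-zag.

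*Keywords:* bouncy particle sampler, Hamiltonian zig-zag, inertia refreshment, Markov chain Monte Carlo, maximal coupling

## 1 Introduction

Hamiltonian Monte Carlo (Duane et al. 1987) and PDMP samplers both use a velocity variable to make long, directed moves. The former follows deterministic trajectories. The latter change direction at Poisson times, and include the bouncy particle sampler (BPS) (Peters and de With 2012; Bouchard-Côté et al. 2018), the zig-zag sampler (Bierkens et al. 2019) and the Boomerang sampler (Bierkens et al. 2020).

Two limit theorems connect these families. Nishimura et al. (2024) showed that Hamiltonian dynamics with Laplace momentum turns into the zig-zag process when the momentum magnitudes are redrawn ever more often. Chin and Nishimura (2024) introduced bouncy Hamiltonian dynamics, in which a particle reflects on exhausting an auxiliary inertia, and obtained the corresponding limit for a class containing the BPS and the Boomerang sampler. Both proofs bound the chance of separation by $O(h^2)$ on each refreshment interval of length $h$, which gives $O(h)$ on a fixed time horizon. The constant of Chin and Nishimura grows at least exponentially with the horizon.

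There is also a literature on numerical approximation of PDMPs. Durmus et al. (2021) and Bertazzi et al. (2022) bound total variation errors by comparing jump rates, and Bertazzi et al. (2023) prove a second-order weak error for splitting schemes. These works concern different processes. Bouncy Hamiltonian dynamics involve no numerical approximation, and after one bounce their later bounces are deterministic until the next refreshment.

In this work, we compute the distance between bouncy Hamiltonian dynamics and their limit. The argument rests on two facts. First, conservation of energy forces each Hamiltonian bounce to occur at the highest point that the path reaches between two refreshments. Second, on the paths obeying this constraint, the Hamiltonian law dominates the PDMP law. The total variation distance is therefore exactly the probability that the PDMP violates the constraint.

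We use this identity to strengthen the convergence theorem of Chin and Nishimura. Convergence in probability becomes almost sure equality of paths for all small $h$, with one derivative fewer. Under the conditions given below, the rate becomes second order, and we identify its leading constant in stationarity. We then specialize to the Hamiltonian bouncy particle sampler (HBPS) and find the sharp dependence on dimension. We end with velocity refreshment and with dynamics carrying several inertias. Proofs are collected in the Supplement.

## 2 Background

### 2.1 Surrogate dynamics and the PDMP built on it

Let $\pi\propto\exp(-U_{\rm tar})$ be a probability density on $\mathbb R^d$ and let $U_{\rm sur}$ be a surrogate potential. We write
$$U=U_{\rm tar}-U_{\rm sur},\qquad z=(x,v),\qquad \mu=\pi\otimes N(0,I),$$
and set $U(z)=U(x)$. Throughout, we assume
$$U_{\rm tar}\in C^1,\qquad U_{\rm sur}\in C^2,\qquad \limsup_{\|x\|\to\infty}\|\nabla U_{\rm sur}(x)\|/\|x\|<\infty. \tag{1}$$

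Let $\Phi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla U_{\rm sur}(x)$. When they exist, we denote the first three derivatives of $t\mapsto U(\Phi_tz)$ at zero by $g(z)$, $a(z)$ and $b(z)$. Thus
$$g(z)=v^\top\nabla U(x),\qquad a(z)=v^\top\nabla^2U(x)\,v-\nabla U_{\rm sur}(x)^\top\nabla U(x).$$
A bounce replaces $z$ by $Rz=(x,R_xv)$, where
$$R_xv=v-2\,\frac{v^\top\nabla U(x)}{\|\nabla U(x)\|^2}\,\nabla U(x),$$
and $R_xv=v$ if $\nabla U(x)=0$. It preserves $\|v\|$ and changes the sign of $g$.

The PDMP follows $\Phi$ and bounces at rate $g^+$ (Vanetti et al. 2017), where $g^\pm=\max(\pm g,0)$. The choice $U_{\rm sur}=0$ gives the BPS, and a quadratic $U_{\rm sur}$ gives the Boomerang sampler. By (1) and Gronwall's inequality, $1+\|z_t\|^2$ grows at most exponentially, wherever the bounces occur. In particular, the PDMP does not explode. It leaves $\mu$ invariant (Lemma A.1).

### 2.2 Bouncy Hamiltonian dynamics with periodically refreshed inertia

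Fix $T,h>0$. We call the nonempty intervals $[\alpha,\beta)=[kh,(k+1)h)\cap[0,T)$ *windows*. At the start of each window, the bouncy Hamiltonian dynamics draws an independent inertia $\iota_\alpha\sim\operatorname{Exp}(1)$, which then evolves as
$$\iota_t=\iota_\alpha+U(x_\alpha)-U(x_t). \tag{2}$$
The particle follows $\Phi$ and bounces whenever the inertia is about to become negative. If the inertia only touches zero, then $g=0$ and a reflection would have no effect.

This rule does not prescribe a continuation if the inertia crosses zero with $g=0$, or if bounces accumulate. In those cases, one may send the path to a cemetery state. One may also continue it by any measurable rule that respects (2), keeps $\iota_t\ge0$, and bounces only when $\iota_t=0$. Our results hold for every such convention.

Let $\mathbb P^{\rm H}_h$ and $\mathbb P^{\rm P}$ be the laws of $(z_t)_{0\le t<T}$ under the two dynamics, started from a common initial distribution. We study
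$$D_h=\sup_B\big|\mathbb P^{\rm H}_h(B)-\mathbb P^{\rm P}(B)\big|,$$
the smallest probability with which coupled paths can differ. For a fixed initial state and $U_{\rm tar}\in C^2$, Theorem 3.3 of Chin and Nishimura (2024) states that suitably coupled paths approach each other in probability in the Skorokhod metric. Its proof gives $D_h=O(h)$.

## 3 The distance between the two dynamics

### 3.1 Reading the total variation distance off the PDMP

Call a path *feasible* if, for every window $[\alpha,\beta)$ and every bounce time $t$ in it,
$$U(x_t)=\sup_{\alpha\le s<\beta}U(x_s).$$
By (2), the Hamiltonian dynamics never produces an infeasible path. This turns out to be the only obstruction to coupling.

**Theorem 3.1 (Exact Distance).** *Assume (1).*

*(a) For every initial distribution and all $T,h>0$,*
$$D_h=\mathbb P^{\rm P}(\text{the path is not feasible}). \tag{3}$$

*(b) For every initial state and $T>0$, one can construct a single PDMP $z^{\rm P}$ and Hamiltonian paths $z^{{\rm H},h}$, $h>0$, on one probability space so that $\mathbb P(z^{{\rm H},h}\not\equiv z^{\rm P})=D_h$ for each $h$. Almost surely, there is an $h_*>0$ such that $z^{{\rm H},h}\equiv z^{\rm P}$ on $[0,T)$ for all $h\le h_*$.*

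The proof is in Supplement A. It starts from the comparison, made by Nishimura et al. (2024), between the running maximum that triggers a Hamiltonian event and the integrated rate that triggers a Poisson event.

The identity shows that $D_h$ is linear in the initial distribution. It also shows that exponential refreshment is optimal: any other rule for redrawing the inertia at the same times, even an adaptive one, produces no infeasible paths and so is at least as far from the PDMP.

Feasibility can be checked one bounce at a time. Define
$$\rho(z)=\inf\{s>0:U(\Phi_sz)>U(z)\},\qquad z^\dagger=(x,-R_xv).$$
If $z_t$ is the state just after a bounce, the flow from $z_t^\dagger$ retraces the incoming trajectory. Call a bounce at $t\in[\alpha,\beta)$ *short* if $\rho(z_t)<\beta-t$ or $\rho(z_t^\dagger)<t-\alpha$. Supplement A shows that (3) is equivalent to
$$D_h=\mathbb P^{\rm P}(\text{there is a short bounce}). \tag{4}$$

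### 3.2 Rates from a fixed initial state

We first consider the setting of Chin and Nishimura, in which the initial state is deterministic.

**Theorem 3.2 (Rates of Convergence).** *Assume (1). In (a) and (b), fix any initial state and $T>0$.*

*(a) If $U\in C^2$, then $D_h=o(h)$.*

*(b) If $U\in C^3$ and $\nabla^2U$ is invertible at every critical point of $U$, then $D_h=O(h^2)$.*

*(c) Let $\eta$ be any positive function with $\eta(h)\to0$ as $h\to0$. There are a $C^\infty$ target on $\mathbb R^2$ and an initial state for which, with $U_{\rm sur}=0$ and $T=1$,*
$$\limsup_{h\to0}\frac{D_h}{h\,\eta(h)}=\infty.$$

The proof is in Supplement B. Part (c) shows that (a) is optimal under the assumptions of Chin and Nishimura, and that the condition on critical points cannot be removed from (b).

### 3.3 Explicit constants in stationarity and from a warm start

An initial distribution is *$M$-warm* if it is bounded above by $M\mu$. For such starts, no condition on critical points is needed.

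Let $\Sigma=\{z:g(z)=0,\ a(z)>0\}$ be the set of states at which $U$ has a nondegenerate minimum along the flow. It is a hypersurface, because $a$ is the derivative of $g$ along the flow. Define
$$K=\mathbb E_\mu\big|b-3ga+g^3\big|,\qquad \kappa=\int_\Sigma\frac{a(z)^2}{\|\nabla_zg(z)\|}\,\mu(z)\,\mathcal H^{2d-1}(dz),$$
where $\mu(z)$ is the density of $\mu$ and $\mathcal H^{2d-1}$ is surface measure. In the spirit of Rice's formula for level crossings, $\kappa$ is the stationary rate of crossing $\Sigma$, weighted by $a$. It is positive whenever $\Sigma$ is nonempty.

**Theorem 3.3 (Sharp Second-Order Convergence).** *Assume (1), $U\in C^3$ and $K<\infty$.*

*(a) From any $M$-warm start and for all $T,h>0$,*
$$D_h\le\frac{MK}{24}\,Th^2.$$

*(b) We have $\kappa\le K/2$ and, from the initial distribution $\mu$,*
$$\lim_{h\to0}\frac{D_h}{h^2}=\frac7{96}\,\kappa\,T.$$

The proof is in Supplement C. The idea behind the extra order is that a typical short bounce occurs within time $O(h)$ of a crossing of $\Sigma$, where the bounce rate is itself $O(h)$. The earlier proofs charge an error of order $h^2$ to every window, although few windows contain such a crossing.

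By linearity and Markov's inequality, for given $T$ and $h$ the bound in (a) also holds with $M=1/\delta$ from every deterministic state outside a set of $\mu$-probability at most $\delta$.

## 4 The Hamiltonian bouncy particle sampler in high dimensions

### 4.1 A bound for log-concave targets

We now take $U_{\rm sur}=0$, so that $D_h$ compares the HBPS dynamics with the BPS. Within a window, the former is a billiard in a sublevel set of $U$, as in the reflective slice sampler of Neal (2003). In this setting, convexity can replace the third derivative.

**Theorem 4.1.** *Let $U_{\rm sur}=0$ and let $U_{\rm tar}$ be convex with $L$-Lipschitz gradient. From any $M$-warm start and for all $T,h>0$,*
$$D_h\le\frac{M}{12\sqrt{2\pi}}\,L^{3/2}(d+1)\sqrt d\;Th^2.$$

For the standard Gaussian target, $\kappa=\mathbb E\|v\|^3/\sqrt{2\pi}\sim d^{3/2}/\sqrt{2\pi}$. By Theorem 3.3(b), the constant $1/12=8/96$ therefore cannot be replaced by anything below $7/96$.

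### 4.2 The critical refreshment interval on Gaussian targets

The preceding comparison lets $h\to0$ before $d\to\infty$. The next result takes the two limits together.

**Theorem 4.2.** *Let $U_{\rm sur}=0$ and $\pi=N(0,I_d)$, start from $\mu$, and fix $T$. If $h=h_d\in(0,T]$ satisfies $d^{3/4}h_d\to c\in[0,\infty]$ as $d\to\infty$, then*
$$D_h\longrightarrow1-\exp\Big(-\frac{7c^2T}{96\sqrt{2\pi}}\Big).$$

Both theorems are proved in Supplement D. On this target, the two dynamics become indistinguishable precisely when $h=o(d^{-3/4})$. Since the BPS bounces at a rate of order $d^{1/2}$, the transition occurs at order $d^{1/4}$ inertia refreshments per bounce.

## 5 Discussion

We have reduced the comparison of the two dynamics to a single event for the PDMP. The resulting lower bounds concern whole trajectories, and the distributions at a single time may be closer. We finish with two extensions.

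### 5.1 Other refreshment schedules

The proofs of Theorems 3.1(a), 3.3(a) and 4.1 treat one window at a time. They apply unchanged to any partition of $[0,T)$ into windows of length at most $h$. They also apply if both processes redraw their velocity from $N(0,I)$ at some of the window endpoints, since this preserves $\mu$. By conditioning on the schedule, the upper bounds extend to the usual Poisson velocity refreshment, provided the inertia is redrawn at those times too.

### 5.2 Several inertias and the Hamiltonian zig-zag

The local and coordinate-wise dynamics of Chin and Nishimura carry finitely many inertias $\iota_i$. The $i$th evolves as $\dot\iota_i=-g_i(z)$ for a continuous function $g_i$ and triggers its own reflection. The corresponding PDMP applies that reflection at rate $g_i^+$.

Record the index of each bounce as part of the path, and call the path feasible if each bounce of index $i$ maximizes
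$$W_i(t)=\int_\alpha^tg_i(z_s)\,ds$$
over its window. Simultaneous exhaustion of two inertias is treated like the degenerate cases of Section 2.2.

The Hamiltonian zig-zag is the case $U_{\rm sur}=0$, $v\in\{\pm1\}^d$ and $g_i=v_i\partial_iU$, in which the $i$th reflection flips $v_i$. There we take $\mu=\pi\otimes\operatorname{Unif}\{\pm1\}^d$.

**Theorem 5.1.** *The identity (3) holds for the local and coordinate-wise dynamics. For the Hamiltonian zig-zag, if $U\in C^3$ has bounded second and third derivatives, then from any $M$-warm start and for all $T,h>0$,*
$$D_h\le\frac{MTh^2}{3}\sum_{i=1}^dV_i,\qquad V_i=\mathbb E_\mu\Big[\big|v^\top\nabla^2(\partial_iU)\,v\big|+\sum_{j=1}^d|\partial_i\partial_jU|\,|\partial_jU|\Big].$$

The proof is in Supplement E. Under these assumptions, it improves the $O(h)$ bound of Nishimura et al. (2024) by one order. We make no claim about the rate for local dynamics with overlapping factors.

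---

# Supplement

We repeatedly use the compensation formula for the PDMP: for nonnegative predictable $\psi$,
$$\mathbb E\sum_{\text{bounces }t}\psi(t,z_{t-})=\mathbb E\int\psi(t,z_t)\,g^+(z_t)\,dt.$$

## A Proof of Theorem 3.1

**Proof** (*of the identity*). Let $A$ be the set of feasible paths. We show that
$$\mathbb P^{\rm P}(B\cap A)\le\mathbb P^{\rm H}_h(B)\quad\text{for all measurable }B. \tag{A.1}$$
Both processes are Markov at the window endpoints, and feasibility is imposed separately on each window. By induction over the windows, it suffices to prove (A.1) for one window $[0,\ell)$ and a fixed initial state $z$. Put $u(t)=U(\Phi_tz)-U(z)$.

*No bounce.* The PDMP gives the path without bounces probability $\exp\{-\int_0^\ell(u')^+\}\le\exp(-\sup_{[0,\ell)}u)$. The Hamiltonian dynamics follows this path whenever $\iota_0>\sup_{[0,\ell)}u$, so it gives the path at least as much probability.

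*One bounce.* Let $\omega_t$ be the path whose only bounce is at $t$, and let $F$ be the set of $t\in(0,\ell)$ for which $u'(t)>0$ and $\omega_t$ is feasible. If $t<t'$ lie in $F$, then $u(t')\ge u(t+\varepsilon)>u(t)$ for small $\varepsilon>0$. Thus $u$ is nonnegative and injective on $F$.

For $t\in F$, the initial inertia $\iota_0=u(t)$ produces exactly $\omega_t$. Indeed, the inertia is nonnegative along $\omega_t$ by feasibility, and it would become negative just after $t$ without the bounce. For measurable $F'\subset F$, a change of variables gives
$$\mathbb P^{\rm H}_h\{\omega_t:t\in F'\}\ge\int_{F'}u'(t)e^{-u(t)}\,dt.$$
On the other hand,
$$\mathbb P^{\rm P}\{\omega_t:t\in F'\}=\int_{F'}u'(t)\exp\Big\{-\int_0^\ell g^+(\omega_t(s))\,ds\Big\}\,dt.$$
This is no larger, because $\int_0^tg^+(\omega_t(s))\,ds\ge u(t)$.

*Two or more bounces.* The function $t\mapsto U(x_t)$ is locally Lipschitz with derivative $g(z_t)$. Hence $g(z_t)=0$ at almost every time at which $U(x_t)$ equals its value at the preceding bounce. By the compensation formula, consecutive bounces of the PDMP almost surely have different values of $U$. Feasible paths with two or more bounces in a window thus have PDMP probability zero.

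This proves (A.1), which implies $\mathbb P^{\rm P}(B)-\mathbb P^{\rm H}_h(B)\le1-\mathbb P^{\rm P}(A)$ for every $B$. Equality holds when $B$ is the set of infeasible paths, since that set is $\mathbb P^{\rm H}_h$-null. This proves (3). ∎

**Proof** (*of Equation (4) and part (b)*). Work on the almost sure event that there are finitely many bounces, each with $g(z_{t-})>0$, and that consecutive bounces have different values of $U$. This event does not depend on $h$.

A window with exactly one bounce violates feasibility precisely when that bounce is short. A window with two or more bounces violates feasibility. It also contains a short bounce: from the lower of two consecutive bounces, the flow reaches the higher one, forward or backward in time, within the window. This proves (4).

For (b), we use the standard maximal coupling (Lindvall 1992). Draw $z^{\rm P}$. If it is feasible for the given $h$, set $z^{{\rm H},h}=z^{\rm P}$. Otherwise, draw $z^{{\rm H},h}$ independently from
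$$\{\mathbb P^{\rm H}_h-\mathbb P^{\rm P}(\,\cdot\cap A)\}/D_h,$$
which is a probability measure by (A.1). If $D_h=0$, simply set $z^{{\rm H},h}=z^{\rm P}$. The marginals are correct, and the paths differ with probability $D_h$.

At each bounce, $g(z_t)=g(z_t^\dagger)<0$, so $\rho(z_t)$ and $\rho(z_t^\dagger)$ are positive. Let $h_*$ be the minimum of $T$ and these finitely many numbers. For $h\le h_*$ no bounce is short, so the paths agree. ∎

The following form of reversibility is well known; see Andrieu and Livingstone (2021). We include a proof under our assumptions.

**Lemma A.1.** *If $z_0\sim\mu$, the law of the PDMP on $[0,S]$ is unchanged by reversing time and negating the velocity. In particular, the process is stationary. The same holds for the zig-zag process.*

**Proof.** Parametrize the paths with $k$ bounces by $(z_0,t_1,\dots,t_k)$. Up to the normalizing constant of $\mu$, their density is
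$$\exp\Big\{-U_{\rm sur}(x_0)-\tfrac12\|v_0\|^2-U(x_0)-\int_0^Sg^+(z_t)\,dt\Big\}\prod_{j=1}^kg^+(z_{t_j-}).$$
Reversal preserves Lebesgue measure on the parameters. Indeed, for fixed bounce times, $z_0\mapsto z_S$ is a composition of Hamiltonian flows and maps that are orthogonal in $v$ for each $x$.

Reversal also preserves the density. The surrogate energy is constant along the path, the factors of the product are only permuted, and
$$U(x_0)+\int_0^Sg^+=U(x_S)+\int_0^Sg^-.$$
Since there is no explosion, summing over $k$ proves the claim. For the zig-zag, use counting measure on velocities and bounce indices, replace $g^\pm$ in the exponent by $\sum_ig_i^\pm$, and note that $\sum_ig_i=g$. ∎

## B Proof of Theorem 3.2

Let $h\le1$. By Section 2.1, all states considered in (a) and (b) lie in a deterministic compact set. We write $C$ for constants that may depend on this set, on $T$ and on the potentials, but not on $h$.

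**Proof** (*of (a)*). Let $z$ be the state just before a short bounce. Then $\rho(y)<h$ for $y=Rz$ or $y=(x,-v)$, and in either case $g(y)=-g(z)$. Taylor's formula gives $0<-g(z)s+Cs^2$ for some $s\in(0,h)$, so $g(z)\le Ch$. By (4),
$$D_h\le Ch\;\mathbb E\int_0^T\mathbf 1\{0<g(z_t)\le Ch\}\,dt.$$
The expectation tends to zero by dominated convergence. ∎

**Proof** (*of (b)*). One more term in Taylor's formula gives
$$0<g(z)\le\tfrac h2\max\{|a(z)|,|a(Rz)|\}+Ch^2.$$
Since $a$ is locally Lipschitz in $v$,
$$|a(Rz)-a(z)|\le C\|R_xv-v\|=2C\,g(z)/\|\nabla U(x)\|.$$
If $\|\nabla U(x)\|\ge2Ch$, these inequalities yield $g\le h|a|+2Ch^2$. After enlarging $C$, the state before a short bounce therefore satisfies at least one of
$$\text{(i) }g\le Ch^2,\qquad\text{(ii) }|g|<2h|a|,\qquad\text{(iii) }\|\nabla U\|\le Ch.$$
The bounce rate is bounded, so the expected number of flow segments in $[0,T)$ is finite. By the compensation formula, it suffices to show that, on each segment, the integral of $g^+$ over each of these three sets is at most $Ch^2$. For (i) this is immediate.

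For (ii), view $g$, $a=g'$ and $b=a'$ as functions of time along the segment. The function
$$\xi=\operatorname{sign}(ga)\min(|g|,2h|a|)$$
is Lipschitz. On the open set $O=\{|g|<2h|a|\}$ it equals $\operatorname{sign}(a)g$, so $\xi'=|a|$ there. Off $O$ we have $|\xi|=2h|a|$, so $|\xi'|=2h|b|$ almost everywhere. Integrating $\xi'$ over the segment gives
$$\int_O|a|\le4h\sup|a|+2h\int|b|\le Ch.$$
Hence $\int_O|g|\le2h\int_O|a|\le Ch^2$.

For (iii), there are finitely many critical points in the compact set, and each is nondegenerate. For small $h$, condition (iii) thus confines $x$ to a fixed number of balls of radius $Ch$. It also gives $g^+\le Ch\|v\|$. Lemma B.1 bounds the integral by $Ch^2$. ∎

**Proof** (*of (c)*). Choose $0<h_k\le2^{-k^2-4}$ with $\eta(h_k)\le4^{-k}$. Let $0\le\chi\le1$ be smooth, supported in $(1,2)$ and equal to one on $[5/4,7/4]$. Then
$$q(t)=\sum_{k\ge1}\frac{h_k}4\,\chi(2^kt)$$
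is smooth. Take any smooth potential with Gaussian tails that satisfies
$$U(x_1,x_2)=\int_0^{x_1}q(s)\,ds+x_2\,q(x_1)+\tfrac12x_2^2\quad\text{for }\|x\|\le3,$$
and start from $x=(0,0)$, $v=(1,0)$.

Before the first bounce, $\nabla U(x_t)=(q(t),q(t))$. The first bounce time therefore has density at least $q(t)/e$ on $(0,1)$, and the bounce changes the velocity to $(0,-1)$. Since $U(t,-s)-U(t,0)=s^2/2-sq(t)$, we have $\rho(z_t)=2q(t)$.

Take $h=h_k$. On an interval of length $2^{-k-1}$ we have $q=h_k/4$. A first bounce in this interval is short if it falls in the first half of its window, and such times have measure at least $2^{-k-3}$. By (4), $D_{h_k}\ge2^{-k-5}h_k/e$. Hence $D_{h_k}/\{h_k\eta(h_k)\}\to\infty$. ∎

**Lemma B.1.** *For any surrogate trajectory of duration at most $T$ in a fixed compact set, and any ball $B\subset\mathbb R^d$ of radius $\varepsilon$,*
$$\int\|v_t\|\,\mathbf 1\{x_t\in B\}\,dt\le C\varepsilon.$$

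**Proof.** Cut the trajectory into boundedly many pieces of duration at most a small constant $\tau$, and cut each piece at a time of minimal speed. Reversing time if necessary, we may assume that the speed on a piece is minimal at its initial time $0$. Then $v_0^\top\dot v_0\ge0$.

Put $n(t)=\|v_0\|+t\|\dot v_0\|$. Since $\ddot v=-\nabla^2U_{\rm sur}(x)v$,
$$\|v_t-v_0-t\dot v_0\|\le Ct^2\sup_{s\le t}\|v_s\|.$$
For small enough $\tau$, this gives first $\sup_{s\le t}\|v_s\|\le2n(t)$ and then $\|v_t-v_0-t\dot v_0\|\le n(t)/4$.

Let $p=v_0/\|v_0\|+\dot v_0/\|\dot v_0\|$, with $0/0=0$. Then $\|p\|\le2$ and $p^\top(v_0+t\dot v_0)\ge n(t)$. Consequently,
$$p^\top v_t\ge n(t)/2\ge\|v_t\|/4.$$
Thus $p^\top x_t$ is nondecreasing. While $x_t\in B$, it lies in an interval of length at most $4\varepsilon$. The piece therefore contributes at most $16\varepsilon$. ∎

## C Proof of Theorem 3.3

We begin with two formulas that require only (1). Define
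$$\lambda(dz)=g^-(z)\,\mu(dz),\qquad J(r)=\lambda\{\rho<r\}.$$
The maps $R$ and $z\mapsto z^\dagger$ preserve $\mu$, with $g(Rz)=-g(z)$ and $g(z^\dagger)=g(z)$. In stationarity, the pairs $(t,z_t)$ at bounce times therefore have mean measure $dt\,\lambda(dz)$, and $\lambda$ is invariant under $z\mapsto z^\dagger$. The expected number of short bounces in a window of length $\ell$ is
$$\int_0^\ell\lambda\{\rho(z)<\ell-t\text{ or }\rho(z^\dagger)<t\}\,dt\le2\int_0^\ell J(r)\,dr. \tag{C.1}$$
The cubes of the window lengths sum to at most $Th^2$. By (4), for an $M$-warm start,
$$J(r)\le cr^2\text{ for all }r>0\quad\Longrightarrow\quad D_h\le\tfrac23\,cMTh^2. \tag{C.2}$$

Next, let $\nu=e^U\mu$. This $\sigma$-finite measure is invariant under $\Phi$, because its density is a function of the surrogate energy. Put $f_z(t)=\exp\{-U(\Phi_tz)\}$. Since $f_z'(t)=-g(\Phi_tz)f_z(t)$, for all $\psi\ge0$ and $S>0$ we have
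$$S\int\psi\,d\lambda=\int\nu(dz)\int_0^Sf_z'(t)^+\,\psi(\Phi_tz)\,dt. \tag{C.3}$$

**Proof** (*of (a)*). We have $f_z'''(0)=-(b-3ga+g^3)e^{-U}$. By invariance, for every $t$,
$$\int f_z(t)\,\nu(dz)=1,\qquad\int|f_z'''(t)|\,\nu(dz)=K.$$
Taylor's formula and the equivalence of norms on quadratic polynomials give $|f''(0)|\le C\int_0^1(|f|+|f'''|)$ for every $f\in C^3$. Thus $f_z''(t)$ is $\nu$-integrable, with an integral independent of $t$. It follows that $\int f_z'''(t)\,\nu(dz)=0$, and so $\int f_z'''(t)^-\,\nu(dz)=K/2$.

Apply (C.3) with $\psi=\mathbf 1\{\rho<r\}$, and bound the inner integral by Lemma C.1(a):
$$SJ(r)\le\frac{r^2}8\Big\{\int f_z''(0)^-\,\nu(dz)+(S+r)\frac K2\Big\}.$$
Letting $S\to\infty$ gives $J(r)\le Kr^2/16$. Now (C.2) proves (a). ∎

**Proof** (*of (b)*). Since $\Phi$ preserves volume, the map $(t,y)\mapsto\Phi_{-t}y$ on $(0,1)\times\Sigma$ has Jacobian $a(y)/\|\nabla g(y)\|$, the component of the vector field normal to $\Sigma$. If $y=\Phi_tz\in\Sigma$, then $\nu(z)f_z''(t)^-=\mu(y)a(y)$. The area formula therefore gives
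$$\kappa=\int\nu(dz)\sum_{t\in(0,1):\,f_z'(t)=0}f_z''(t)^-. \tag{C.4}$$
Including $t=0$ and $t=1$ makes no difference, because $\Sigma$ is Lebesgue-null.

Define
$$J_*(r)=\lambda\{\rho(z)<r,\ \rho(z^\dagger)<r,\ |g(z)|\le\sqrt r\}\le J(r).$$
We claim that
$$\lim_{r\to0}J(r)/r^2=\lim_{r\to0}J_*(r)/r^2=\kappa/8. \tag{C.5}$$
Together with $J(r)\le Kr^2/16$, this will also give $\kappa\le K/2$.

*Upper bound in (C.5).* Use (C.3) with $S=1$. For $r\le1$, Lemma C.1(a) bounds the inner integral, divided by $r^2$, by a fixed $\nu$-integrable function. The reverse Fatou lemma, Lemma C.1(b) and (C.4) give $\limsup J(r)/r^2\le\kappa/8$.

*Lower bound in (C.5).* The critical points of $U$ at which the Hessian has rank at least two lie in countably many submanifolds of codimension two, by the implicit function theorem. The states over these points sweep out a null set under the $C^1$ flow $\Phi$. We discard that set.

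Let $y=(x,v)\in\Sigma$ be any remaining point and put $y_s=\Phi_{-s}y$. As $s\downarrow0$,
$$g(y_s)=g(y_s^\dagger)=-a(y)s+o(s),\qquad a(y_s)\to a(y),\qquad a(y_s^\dagger)\to a(y). \tag{C.6}$$
Only the last limit needs an argument. If $\nabla U(x)\ne0$, then $R$ is continuous at $y$ and $Ry=y$, and the limit follows because $a$ is even in $v$.

If $\nabla U(x)=0$, then $a(y)>0$ forces the Hessian to have rank exactly one. Write it as $\gamma nn^\top$ with $\|n\|=1$, so that $a(y)=\gamma(n^\top v)^2$. The gradient of $U$ at $y_s$ is $-s\gamma(n^\top v)n+o(s)$. The reflection at $y_s$ thus converges to the reflection in $n^\perp$, which preserves $(n^\top v)^2$. This proves (C.6).

Fix $\delta\in(0,1)$. For $0<s\le(1-\delta)r/2$ and $y'\in\{y_s,y_s^\dagger\}$, Taylor's formula and (C.6) give, uniformly in $s$,
$$U(\Phi_ry')-U(y')=g(y')r+\tfrac12a(y')r^2+O(r^3)\ge\tfrac12\delta\,a(y)r^2+o(r^2).$$
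Also $|g(y_s)|=O(r)$. For small $r$, all these $y_s$ therefore belong to the set defining $J_*(r)$. If $y=\Phi_tz$ with $t\in(0,1)$, they contribute
$$\int_0^{(1-\delta)r/2}f_z'(t-s)\,ds=\frac{(1-\delta)^2r^2}8\,f_z''(t)^-+o(r^2)$$
to the inner integral in (C.3). Contributions from finitely many distinct crossing times are disjoint for small $r$. Exhausting the crossing times, letting $\delta\to0$ and applying Fatou's lemma gives $\liminf J_*(r)/r^2\ge\kappa/8$. This proves (C.5).

*Conclusion.* Let $N$ be the number of short bounces, and let $N_*$ count those with $|g|\le\sqrt h$. In a full window, put $r=\max(t,h-t)$. The set in (C.1) has measure at most
$$J(r)+J(h-r)-J_*(h-r),$$
and its intersection with $\{|g|\le\sqrt h\}$ has measure at least $J_*(r)$. By (C.5), both quantities equal $\kappa r^2/8+o(h^2)$, uniformly in $t$.

We have $\int_0^h\max(t,h-t)^2\,dt=7h^3/12$. There are $\lfloor T/h\rfloor$ full windows, and a final partial window contributes $O(h^3)$. Hence both $\mathbb EN$ and $\mathbb EN_*$ equal $\frac7{96}\kappa Th^2+o(h^2)$.

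The bounces counted by $N_*$ have intensity at most $\sqrt h$. Applying the compensation formula after the first of them gives $\mathbb EN_*\le(1+T\sqrt h)\,\mathbb P(N_*\ge1)$. By (4),
$$\frac{\mathbb EN_*}{1+T\sqrt h}\le D_h\le\mathbb EN,$$
which proves (b). ∎

**Lemma C.1.** *Let $f\in C^3(\mathbb R)$, $w=(f'')^-$, and*
$$E_r=\{t\in[0,S]:f'(t)>0\text{ and }f(t+s)<f(t)\text{ for some }s\in(0,r)\}.$$
*Then*

*(a)* $\displaystyle\int_{E_r}f'\le\frac{r^2}8\Big\{w(0)+\int_0^{S+r}(f''')^-\Big\}$ *for every $r>0$;*

*(b)* $\displaystyle\limsup_{r\to0}\frac1{r^2}\int_{E_r}f'\le\frac18\sum_{t\in[0,S]:\,f'(t)=0}w(t)$.

**Proof.** For $t\in E_r$, let $I_t=(t,t+\ell_t)$, where $\ell_t=\inf\{s>0:f(t+s)<f(t)\}\in(0,r)$. If $t<t'$ and $I_t$ meets $I_{t'}$, then $f(t')\ge f(t)$, so $I_{t'}\subset I_t$. These intervals are thus nested or disjoint.

Let $Q=(p,q)$ be a connected component of their union. Every compact subinterval of $Q$ lies in a single $I_t$. Passing to the limit along such intervals gives
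$$q-p\le r,\qquad f(p)=f(q)\le f\text{ on }Q,\qquad f'(p)\ge0\ge f'(q).$$
Apart from countably many left endpoints, $E_r$ is covered by the components.

Let $m_Q=\max_{[p,q]}w$, and let $\ell_\pm$ be the measure of $\{\pm f'>0\}\cap Q$. Each component of $\{f'>0\}\cap Q$ ends at a zero of $f'$, and each component of $\{f'<0\}\cap Q$ begins at one. Since $f''\ge-m_Q$, we get $\int_Q(f')^\pm\le m_Q\ell_\pm^2/2$. The two integrals are equal and $\min(\ell_+,\ell_-)\le r/2$. Therefore
$$\int_{E_r}f'\le\frac{r^2}8\sum_Qm_Q. \tag{C.7}$$

If $(p,q)$ and $(p',q')$ are components with $q\le p'$, then $w$ vanishes somewhere in $[q,p']$. For $q<p'$, this follows from $f'(q)\le0\le f'(p')$ and the mean value theorem. For $q=p'$, the common endpoint is a local minimum of $f$. So, in any finite ordered family of components, $w$ must rise from zero to $m_Q$ for each component after the first. This gives
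$$\sum_Qm_Q\le w(0)+\int_0^{S+r}(w')^+.$$
Since $(w')^+\le(f''')^-$ almost everywhere, (a) follows.

For (b), fix $\delta>0$ and let $r\le1$. The same argument applied to $\min(w,\delta)$ gives
$$\sum_{Q:\,m_Q\le\delta}m_Q\le\delta+\int_0^{S+1}|f'''|\,\mathbf 1\{0<w<\delta\}.$$
The right side does not depend on $r$ and tends to zero with $\delta$.

By Rolle's theorem, each component with $m_Q>\delta$ contains a zero $t_Q$ of $f'$, and $w(t_Q)\ge m_Q-r\max_{[0,S+1]}|f'''|$. For small $r$, these distinct points lie in
$$\{t\in[0,S+1]:f'(t)=0,\ w(t)\ge\delta/2\}.$$
This set is compact and discrete, hence finite. Since $t_Q\le S+r$, the points $t_Q$ lie in $[0,S]$ for small $r$. Thus $\limsup_{r\to0}\sum_{Q:\,m_Q>\delta}m_Q$ is at most the sum in (b). Letting $\delta\to0$ in (C.7) completes the proof. ∎

## D Proofs of Theorems 4.1 and 4.2

**Proof** (*of Theorem 4.1*). Fix $x$ and $v\ne0$, and put $u(t)=U(x+tv)$ and $f=e^{-u}$. An integrable log-concave density has exponentially decaying tails. The convex function $u$ therefore tends to infinity in both directions and has a minimizer $t_0$.

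Suppose that $u'(t)<0$ and $\rho=\rho(x+tv,v)<r$. Then $u(t)=u(t+\rho)$ and $t<t_0<t+\rho$. One of the two endpoints is within $r/2$ of $t_0$, so
$$u(t)\le u(t_0)+L\|v\|^2r^2/8.$$
Since $f$ is nondecreasing up to $t_0$,
$$\int_{\mathbb R}(f')^+\,\mathbf 1\{\rho<r\}\,dt\le f(t_0)\big(1-e^{-L\|v\|^2r^2/8}\big)\le\frac{L\|v\|^2r^2}8\int_{\mathbb R}(f')^+\,dt.$$
Integrate over the lines parallel to $v$, and then over $v$. This gives
$$J(r)\le\frac{Lr^2}8\,\mathbb E_\mu\big(\|v\|^2g^-\big)=\frac{Lr^2}8\cdot\frac{d+1}{\sqrt{2\pi}}\,\mathbb E_\pi\|\nabla U\|.$$
Integration by parts gives $\mathbb E_\pi\|\nabla U\|^2=\mathbb E_\pi\Delta U\le Ld$, with the Laplacian taken almost everywhere. The result follows from (C.2). ∎

**Proof** (*of Theorem 4.2*). The case $c=0$ follows from Theorem 4.1. Otherwise, condition on the speed $\sigma=\|v_0\|$, which is constant in time. Since $\sigma/\sqrt d\to1$ in probability and $D_h$ is linear in the initial distribution, it suffices to treat deterministic speeds $\sigma\sim\sqrt d$.

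Multiply time by $\sigma$. The horizon becomes $S=\sigma T\to\infty$ and the window length becomes $\varepsilon=\sigma h$, with $S\varepsilon^2\to c^2T$. The process $y=x^\top v/\sigma$ starts from $N(0,1)$, increases at unit speed, and jumps to $-y$ at rate $y^+$. For a bounce from the value $y$, both $\rho(z)$ and $\rho(z^\dagger)$ equal $2y$ in the new units.

Let $s_1<s_2<\cdots$ be the times at which $y=0$. The bounce following $s_j$ occurs at $s_j+Y_j$, and $s_{j+1}=s_j+2Y_j$, where the $Y_j$ are independent with density $ye^{-y^2/2}$. These cycles have mean length $\sqrt{2\pi}$.

Suppose first that $c=\infty$. Full windows cover $[0,S/2)$, which contains the first $\lfloor S/6\rfloor$ cycles with probability tending to one. A bounce in a full window is short if $Y_j<\varepsilon/4$. Hence
$$1-D_h\le\exp(-\lfloor S/6\rfloor\varepsilon^2/32)+o(1)\to0.$$

Now let $0<c<\infty$, so that $\varepsilon\to0$. A short bounce before $s_1$ requires $0<y_0<\varepsilon/2$. By stationarity, the last window contains a bounce with probability at most $\varepsilon$. We may ignore both events and extend the windows periodically.

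Let $\zeta$ be the $1$-periodic extension of $\max(\theta,1-\theta)$ from $[0,1]$. The bounce of cycle $j$ is short on the event
$$B_j=\{2Y_j<\varepsilon\,\zeta((s_j+Y_j)/\varepsilon)\}.$$
Writing $\mathcal F_j$ for the history up to $s_j$, we have $\mathbb P(B_j\mid\mathcal F_j)\le\varepsilon^2/8$ and
$$\mathbb P(B_j\mid\mathcal F_j)=\varepsilon^2\psi(s_j/\varepsilon)+O(\varepsilon^4),\qquad\psi(\theta)=\int_0^{1/2}y\,\mathbf 1\{2y<\zeta(\theta+y)\}\,dy.$$
The function $\psi$ is bounded and $1$-periodic, with $\int_0^1\psi=\frac18\int_0^1\zeta^2=\frac7{96}$.

Because $Y_{j-1}$ has a density of bounded variation, $2Y_{j-1}/\varepsilon$ modulo one tends to the uniform law in total variation. Therefore, uniformly in $j\ge2$ and in the history,
$$\mathbb P(B_{j-1}^c\cap B_j\mid\mathcal F_{j-1})=\varepsilon^2\{\tfrac7{96}+o(1)\}.$$
Let $q_j=\mathbb P(B_1^c\cap\dots\cap B_j^c)$, with $q_0=1$. The last display gives
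$$q_{j-1}-q_j=q_{j-2}\,\varepsilon^2\{\tfrac7{96}+o(1)\},$$
while $q_{j-1}=q_{j-2}\{1+O(\varepsilon^2)\}$. Thus $q_j/q_{j-1}=1-\varepsilon^2\{\frac7{96}+o(1)\}$ uniformly in $j\ge2$. It follows that $q_n\to e^{-7\theta/96}$ whenever $n\varepsilon^2\to\theta<\infty$.

By the law of large numbers, for each $\delta>0$ the number of cycles before $S$ lies between $(1\pm\delta)S/\sqrt{2\pi}$ with probability tending to one. Bound the probability of no short bounce by the corresponding values of $q_n$, let $\delta\to0$, and apply (4). ∎

## E Proof of Theorem 5.1

**Proof** (*of the identity*). The Hamiltonian dynamics produces no infeasible paths, because $\iota_i(t)=\iota_i(\alpha)-W_i(t)$ is nonnegative and vanishes at bounces of index $i$. As in Supplement A, it remains to prove (A.1) on one window from a fixed state. The level-set argument given there, applied to $W_i$, shows that feasible PDMP paths almost surely have at most one bounce of each index in the window.

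Fix distinct indices $i_1,\dots,i_k$. Let $\omega_{\mathbf t}$ be the path with these bounces at times $t_1<\dots<t_k$. Consider a measurable set $F$ of time vectors for which $\omega_{\mathbf t}$ is feasible and every $g_{i_l}(z_{t_l-})$ is positive.

For fixed $t_1,\dots,t_{l-1}$, the map $t_l\mapsto W_{i_l}(t_l)$ has derivative $g_{i_l}(z_{t_l-})$. As before, it is strictly increasing on the times at which it has positive derivative and attains its running maximum.

The path $\omega_{\mathbf t}$ is produced by any initial inertias satisfying
$$\iota_{i_l}=W_{i_l}(t_l)=\sup W_{i_l}\quad(1\le l\le k),\qquad\iota_j>\sup W_j\quad\text{for all other }j,$$
unless two inertias would run out together. Given the earlier bounce times, such a tie determines the later of the two bounce times involved. Ties therefore form a null set of $\mathbf t$.

Changing variables from $\iota_{i_l}$ to $t_l$, one index at a time, gives
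$$\mathbb P^{\rm H}_h\{\omega_{\mathbf t}:\mathbf t\in F\}\ge\int_F\exp\Big(-\sum_j\sup W_j\Big)\prod_{l=1}^kg_{i_l}(z_{t_l-})\,d\mathbf t.$$
The PDMP probability is the same integral with each $\sup W_j$ replaced by $\int g_j^+\ge\sup W_j$. Summing over the index sequences proves (A.1), and hence (3). ∎

**Proof** (*of the zig-zag bound*). By (3), it suffices to start from $\mu$. Put $G_i(t)=\partial_iU(x_t)$. If $G_i$ has no zero in a window, then $g_i=v_iG_i$ changes sign there only at flips of $v_i$, and only from positive to negative. There is then at most one such flip, and it maximizes $W_i$. An infeasible path must therefore have, for some $i$, a flip of $v_i$ and a zero of $G_i$ in the same window.

Let $J_i(r)$ be the stationary rate of flips of $v_i$ that are preceded by a zero of $G_i$ within time $r$. By Lemma A.1, this is also the rate of flips followed by such a zero. Thus
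$$D_h\le\sum_i\sum_{[\alpha,\beta)}2\int_0^{\beta-\alpha}J_i(r)\,dr. \tag{E.1}$$
The flip rate is at most $|G_i|$. For $S>r$, the compensation formula gives
$$(S-r)J_i(r)\le\mathbb E\int_r^S|G_i(t)|\,\mathbf 1\{G_i\text{ has a zero in }[t-r,t]\}\,dt.$$

Only the components of $\{t\in(0,S):G_i(t)\ne0\}$ that begin at a zero contribute to this integral. Each contributes at most $r^2/2$ times the essential supremum of $|G_i'|$ on it. If the component also ends at a zero, then $G_i'$ has mean zero there, so this supremum is at most the variation of $G_i'$ on the component. At most one component does not end at a zero, and $G_i'=\sum_jv_j\partial_i\partial_jU$ is bounded. The integral is therefore at most
$$\tfrac12r^2\big\{\text{variation of }G_i'\text{ on }[0,S]+C\big\},$$
with $C$ independent of $S$.

Between flips, $G_i''=v^\top\nabla^2(\partial_iU)v$. A flip of $v_j$ changes $G_i'$ by $2|\partial_i\partial_jU|$ in absolute value, and its rate averages to $|\partial_jU|/2$ over $v$. The expected variation on $[0,S]$ is thus $SV_i$. Letting $S\to\infty$ gives $J_i(r)\le V_ir^2/2$. Substituting in (E.1) yields $D_h\le\frac13Th^2\sum_iV_i$. ∎
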